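# Short Proofs for Byzantine-Robust Online and Offline Distributed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang, Zhang, Wang and Zhu (2022) introduced Weighted-Clique, which estimates a mean from batches of unequal sizes when an $\alpha$-fraction of the batches is corrupted. They used it to obtain an online regret bound and an offline suboptimality bound for reinforcement learning with Byzantine agents. We give short, self-contained proofs of all three theorems, for the same algorithms. The main observation is that, apart from the $2\alpha m$ largest, no good batch is ever clipped. It therefore suffices to control unweighted sums of samples, and no concentration inequality for the estimator's weighted average is needed. The perturbation analysis, $\epsilon$-cover, stopping times and Freedman's inequality of the original argument also drop out. The estimation bound keeps its stated constants and confidence level, even if the corrupted batch sizes are chosen after seeing the good data.

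## 1 Introduction

A server that pools data from many agents would like to give more weight to those with more samples. A Byzantine agent, however, can lie about its sample size as well as its samples. Chen et al. [2], whom we call *the source*, address this by clipping the reported sizes and averaging over a largest family of batches with overlapping confidence intervals. They then place this estimator inside optimistic and pessimistic value iteration.

These algorithms are short, but their analysis fills four appendices. One difficulty is the weights. They depend on the bad agents' reports and, in online reinforcement learning (RL), on the noise that is being averaged. We ask:

> *Can the guarantees be proved using only Chernoff bounds for unweighted sums?*

They can. Our contributions are the following.

1. **Mean estimation (Theorem 3.2).** We compare the estimator with the plain sum of the samples in a *core* of good batches that the adversary cannot cause to be clipped. The comparison is one deterministic inequality, Lemma A.1. The theorem then follows from the tail bound for i.i.d. sums.

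2. **Online RL (Theorem 5.2).** The saving is largest here.
   - Keeping only each agent's first $\ell$ visits expresses the core sum through unweighted martingales. This replaces two stopping-time arguments.
   - The hypotheses of Lemma A.1 are convex in the value function, so it suffices to check the vertices of a cube. This replaces the perturbed estimation model and the $\epsilon$-cover.
   - We measure regret and visit counts against the same expected occupancies. This removes Freedman's inequality and its peeling step, the trajectory martingale, and the summation over synchronization epochs.

3. **Offline RL (Theorem 6.3).** This is a short corollary of Theorem 3.2 and the value identity used in the online case.

We assume no result of the source. The only outside facts are the textbook inequalities stated in Appendix D.

## 2 Related Work

**Byzantine-robust RL:** The problems, algorithms and theorems are those of [2]. Our comparisons refer to its June 2022 arXiv text; the proceedings version names the estimator COW. We know of no independent proof of these theorems. Labbi et al. [7] obtain sharper federated regret bounds without Byzantine agents. Maity and Mitra [8] analyze a different robust algorithm, based on federated Q-learning.

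**Robust learning from batches:** Fusing intervals through their overlap goes back to Marzullo [9]. For equal batch sizes, Yin et al. [12] analyze the trimmed mean by accounting for the bad terms kept and the good terms dropped. The source uses the same accounting, and observes that a good batch of maximal weight must belong to the clique. We reuse both ideas in Lemma A.1. What we add is the choice of the core as the reference sum, and the count that preserves the constants. Ng, Berrett and Yu [10] study contaminated batches of unequal sizes under privacy constraints.

**Reinforcement learning:** The RL tools we use are known. Reduction to the vertices of a cube is the device behind the $\ell_1$ deviation bound of Weissman et al. [11]. Comparing visit counts with cumulative occupancies follows Dann, Lattimore and Brunskill [3]. Lemma D.2 is a form of the value decomposition of Cai et al. [1] and Jin, Yang and Wang [6]. Replanning when a count doubles appears in Jaksch, Ortner and Auer [5].

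## 3 Robust Mean Estimation from Batches

**Definition 3.1 (Batch model).** The set $[m]$ is split into good indices $\mathcal G$ and bad indices $\mathcal B$, with $|\mathcal B|=b:=\alpha m$. Batch $j$ has size $n_j\in\{0,1,2,\dots\}$ and empirical mean $x_j$, where $x_j=0$ for an empty batch. The good sizes are arbitrary fixed numbers. The good samples are independent copies of a variable $X$ with mean $\mu$ and $\mathbb E e^{\theta(X-\mu)}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. The bad batches, including their sizes, are arbitrary and may depend on the good samples.

For $\sigma>0$ and $\delta\in(0,1)$, put
$$\lambda_0=\sigma\sqrt{2\log(2/\delta)},\qquad \lambda=\sigma\sqrt{2\log(2m/\delta)}.$$

**Algorithm 1: Weighted-Clique$(\sigma,\delta,\epsilon)$, from [2].**

1. Let $c$ be the $(2b+1)$-th largest of $n_1,\dots,n_m$. Set $w_j=\min(n_j,c)$ and $W=\sum_{j\in[m]} w_j$.
2. Let $I_j$ be the closed interval with center $x_j$ and radius $\lambda/\sqrt{w_j}+\epsilon$. If $w_j=0$, let $I_j=\mathbb R$.
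3. Choose a largest $U\subseteq[m]$ such that $\bigcap_{j\in U}I_j\ne\emptyset$.
4. Return
$$\hat x=\frac{\sum_{j\in U}w_jx_j}{\sum_{j\in U}w_j},\qquad \mathrm{Err}=\frac{2\lambda_0}{\sqrt W}+\frac{8b\lambda\sqrt c}{W}.$$

The source writes $n^{\rm cut}$ for $c$ and $\tilde n_j$ for $w_j$. Its basic estimator has $\epsilon=0$. We allow $\epsilon>0$ only because its online algorithm widens the intervals.

**Theorem 3.2 (Estimation error).** *In the model of Definition 3.1, let $\alpha<1/2$ and $\epsilon=0$. There is an event of probability at least $1-\delta$, depending only on the good samples, on which*
$$|\hat x-\mu|\le \frac{2}{\sqrt W}\,\sigma\sqrt{2\log\frac2\delta}+\frac{8\alpha m\sqrt c}{W}\,\sigma\sqrt{2\log\frac{2m}\delta}=\mathrm{Err}$$
*for every choice of bad batches with $c>0$.*

**Remark 3.3 (Comparison with the source).** This is the bound stated in [2]. The proof there treats the weights as fixed and reaches probability $1-2\delta$.

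**Remark 3.4 (A convenient form).** Since $W\le mc$ and $\lambda_0\le\lambda$,
$$\mathrm{Err}\le 8\sqrt m\,(1+\alpha\sqrt m)\,\lambda\,\frac{\sqrt c}{W}.\tag{1}$$

## 4 Robust Value Iteration in Parallel MDPs

Consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$, random rewards in $[0,1]$ and a fixed initial state $s_1$. We write $z=(h,s,a)$ for a step–state–action triple. A transition from $z$ produces a reward and a next state $(r,s')$. For a function $f$ on states, put
$$(\mathbb Bf)(z)=\mathbb E[r+f(s')\mid z].$$
A policy $\pi$ has expected total reward $V_1^\pi(s_1)$, and $V_1^*(s_1)$ is the optimal value. Let $d^\pi(z)$ be the probability that $\pi$ visits $z$, so that $\sum_zd^\pi(z)=H$. Put $\sigma_h=H-h+1$.

Both RL algorithms of the source use the following backward pass, with opposite signs.

**Algorithm 2: Robust value iteration$(\pm,\delta',\epsilon)$, from [2].** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, do steps 1–3 for each $z=(h,s,a)$, and then step 4.

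1. Each good agent $j$ reports the number $n_j$ of its transitions from $z$ and the average $x_j$ of $r+\hat V_{h+1}(s')$ over them. Bad agents report any size and mean.
2. If $c>0$, run Weighted-Clique$(\sigma_h,\delta',\epsilon)$ to get $\hat x(z)$, and set $\Gamma(z)=\mathrm{Err}+6\epsilon$. If $c=0$, set $\hat x(z)=0$ and $\Gamma(z)=\sigma_h$.
3. Let $\hat Q(z)$ be the point of $[0,\sigma_h]$ nearest to $\hat x(z)\pm\Gamma(z)$.
4. Set $\hat V_h(s)=\max_a\hat Q(h,s,a)$, and let $\hat\pi_h(s)$ be a maximizing action.

Call a pass *valid* if $|\hat x(z)-(\mathbb B\hat V_{h+1})(z)|\le\Gamma(z)$ for all $z$. Since $(\mathbb B\hat V_{h+1})(z)\in[0,\sigma_h]$, this inequality is automatic wherever $c=0$.

## 5 Byzantine-Robust Online RL

**Definition 5.1 (Online model).** In each of $K$ episodes, every good agent runs the server's current policy $\hat\pi^k$ in its own copy of the MDP. The $b=\alpha m$ bad agents send arbitrary messages, which may depend on the entire past. The regret is
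$$\mathrm{Regret}(K)=|\mathcal G|\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\hat\pi^k}(s_1)\big).$$

Put $\Lambda=SAHKm$ and $L=\log(\Lambda/\delta)$.

**Algorithm 3: Byzan-UCBVI, from [2].**

1. A *synchronization* runs Algorithm 2 on all data collected so far, with sign $+$, $\delta'=\delta/\Lambda^{3S}$ and $\epsilon=1/\Lambda$. One takes place before episode 1. The policy changes at no other time.
2. After an episode, a good agent requests a synchronization if one of its visit counts is positive and at least twice its value at the last synchronization.
3. The server grants each agent's first $\lfloor SAH\log_2K\rfloor+1$ requests, by synchronizing before the next episode. It ignores later requests.

**Theorem 5.2 (Regret bound).** *Let $\alpha\le\frac13(1-\frac1m)$ and $0<\delta<\frac14$. With probability at least $1-3\delta$, Algorithm 3 satisfies*
$$\mathrm{Regret}(K)\le 2000\,(1+\alpha\sqrt m)H^2S\sqrt{AmKL}+9\,mSAH^2L .$$

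**Remark 5.3 (The lower-order term).** The source's proof arrives at the same two terms, up to constants. Its statement keeps only the leading term in $K$, namely $\tilde O\big((1+\alpha\sqrt m)H^2S\sqrt{AmK\log(1/\delta)}\big)$. That term dominates once $K\ge mAL$. A bound valid for every $K$ needs a term linear in $m$, because all good agents play the first episode without information.

## 6 Byzantine-Robust Offline RL

**Definition 6.1 (Offline model).** For each $h$, good agent $j$ holds $K_j$ transitions whose state–action pairs are drawn from an unknown distribution $\nu_h^j$. All these transitions are independent. The $b=\alpha m$ bad datasets are arbitrary, but independent of the good ones. Put $K_{\mathcal G}=\sum_{j\in\mathcal G}K_j$.

**Definition 6.2 (Coverage).** Fix a deterministic comparator policy $\tilde\pi$. Let $N_j(z)$ count agent $j$'s transitions from $z$. Among the good agents' counts, let $c_1(z)$ be the $(b+1)$-th largest and $c_2(z)$ the $(2b+1)$-th largest. Set
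$$N(z)=\sum_{j\in\mathcal G}N_j(z),\qquad W_2(z)=\sum_{j\in\mathcal G}\min\big(N_j(z),c_2(z)\big).$$
With $\mathcal C=\{z:d^{\tilde\pi}(z)>0,\ c_2(z)>0\}$ and $\max\emptyset=0$, define
$$p^{\mathcal G,0}=\sum_{z\notin\mathcal C}d^{\tilde\pi}(z),\qquad \kappa=\max_{z\in\mathcal C}\frac{d^{\tilde\pi}(z)K_{\mathcal G}}{N(z)},\qquad \kappa_{\rm even}=\max_{z\in\mathcal C}\frac{|\mathcal G|\,N(z)\,c_1(z)}{W_2(z)^2}.$$

Byzan-PEVI [2] is one pass of Algorithm 2 with sign $-$, $\delta'=\delta/(SAHm)$ and $\epsilon=0$. All reports are computed from the datasets.

**Theorem 6.3 (Suboptimality bound).** *Let $\alpha<1/3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output $\hat\pi$ of Byzan-PEVI satisfies*
$$V_1^{\tilde\pi}(s_1)-V_1^{\hat\pi}(s_1)\le Hp^{\mathcal G,0}+30\,(1+\alpha\sqrt m)H^2\sqrt{\frac{\kappa\,\kappa_{\rm even}\,S}{K_{\mathcal G}}\log\frac{2SAHm^2}{\delta}} .$$

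**Remark 6.4 (Reading the source's statement).** The source prints $\max$ in the summands of $W_2$. Its worked example and its proof both require $\min$. The independence of the bad data in Definition 6.1 is implicit there: it is used when the proof conditions on $\hat V_{h+1}$.

## 7 Conclusion

The three guarantees of [2] follow from one deterministic comparison with an unweighted sum, together with Chernoff bounds and a telescoping identity. We have not tried to improve the rates. Two questions remain: (1) Can the same comparison support variance-dependent bonuses, and so reduce the dependence on $H$? (2) What offline rate is possible when the bad datasets may depend on the good ones?

## A Proof of Theorem 3.2

Let $F$ consist of the $\min(2b,|\mathcal G|)$ largest good batches, with ties broken by index. The *core* is $T=\mathcal G\setminus F$, which may be empty. It depends only on the good sizes. Put
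$$n_T=\sum_{j\in T}n_j,\qquad X_T=\sum_{j\in T}n_j(x_j-\mu).$$
Thus $X_T$ is the plain sum of $n_T$ centered samples.

Call a batch *full* if $w_j=c$. At least $2b+1$ batches are full, so $W\ge(2b+1)c$. Moreover,
$$w_j=n_j\ \text{ for all }j\in T,\qquad n_T\le W-2bc.\tag{2}$$
For the first claim, the $2b+1$ batches in $F\cup\{j\}$ have size at least $n_j$, so $n_j\le c$. For the second, either all full batches lie outside $T$, or some batch of $T$ is full and then so are the $2b$ batches of $F$.

The next lemma contains everything we need about the clique. Theorem 3.2 uses only the case $\eta=1$, $\epsilon=0$.

**Lemma A.1 (Comparison with the core).** *Let $\alpha<1/2$ and $\epsilon\ge0$, and fix any input to Algorithm 1 with $c>0$. Suppose that, for some $\eta\in[0,1]$ and $Z\ge0$,*
$$\sqrt{n_j}\,|x_j-\mu|\le\eta\lambda\ \text{ for all }j\in\mathcal G,\qquad |X_T|\le Z+2b(1-\eta)\lambda\sqrt c .$$
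*Then*
$$|\hat x-\mu|\le\frac{Z}{W-bc}+\frac{8b\lambda\sqrt c}{W}+2\epsilon .$$

*Proof of Theorem 3.2.* Take $\eta=1$ and $Z=2\lambda_0\sqrt{n_T}$. Both hypotheses of the lemma then involve only good samples. By (2),
$$n_TW\le (W-2bc)W\le(W-bc)^2,$$
so the lemma's conclusion gives $|\hat x-\mu|\le\mathrm{Err}$.

It remains to bound the probability of the hypotheses, using (6). Let $m\ge2$. By independence and Bernoulli's inequality, the first holds with probability at least
$$(1-\delta/m)^m\ge(1-\delta/2)^2=1-\delta+\delta^2/4.$$
The second fails with probability at most $2(\delta/2)^4\le\delta^2/4$. If $m=1$, the first has probability at least $1-\delta$ and implies the second. ∎

### A.1 Proof of Lemma A.1

Translate so that $\mu=0$. Measure sizes in units of $c$, and locations (including $\epsilon$) in units of $\lambda/\sqrt c$. We may then assume $c=\lambda=1$. In particular $w_j\le1$, and $w_j|x_j|\le\eta\sqrt{w_j}$ for good $j$.

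Every good interval contains $0$, so $U$ omits at most $b$ batches. Hence $u:=\sum_{j\in U}w_j\ge W-b>b$. By (2),
$$u\hat x-X_T=\sum_{U\cap\mathcal B}w_jx_j+\sum_{U\cap F}w_jx_j-\sum_{T\setminus U}w_jx_j.\tag{3}$$

**Bad terms.** Among $2b+1$ full batches, at most $b$ are bad and at most $b$ are omitted. So $U$ contains a full good batch, and its interval lies within distance $\eta+1+\epsilon$ of $0$. Every $I_j$ with $j\in U$ meets this interval. Therefore
$$w_j|x_j|\le\sqrt{w_j}+(1+\eta+2\epsilon)w_j\le2+(\eta+2\epsilon)w_j\qquad(j\in U).$$

**Good terms.** Let $t$ be the largest weight in $T$, or $0$ if $T$ is empty. The at most $b$ batches of $T\setminus U$ have $\sqrt{w_j}\le\sqrt t$. Since at least $b+1$ good batches are full, at most $b$ batches of $F$ are not full. These satisfy
$$\sqrt{w_j}\le w_j+1-\sqrt{w_j}\le w_j+1-\sqrt t,$$
while full batches have $\sqrt{w_j}=w_j$. Adding up, the terms in $\sqrt t$ cancel:
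$$\sum_{U\cap F}\sqrt{w_j}+\sum_{T\setminus U}\sqrt{w_j}\le\sum_{U\cap F}w_j+b .$$

**Total.** The weight of $U\cap(\mathcal B\cup F)$ is at most $q:=\min(u,3b)$. So (3) gives
$$|u\hat x-X_T|\le2b+\eta(q+b)+2\epsilon u.$$
Since $q\ge b$, the second hypothesis gives $|X_T|\le Z+(1-\eta)(q+b)$. Thus
$$|\hat x|\le\frac Zu+\frac{3b+q}{u}+2\epsilon\le\frac Zu+\frac{8b}{u+b}+2\epsilon .$$
For $u\ge3b$, the last step is $6b(u+b)\le8bu$. For $b<u\le3b$, it is $(u-b)(u-3b)\le0$. The lemma follows from $u\ge W-b$. ∎

## B Proof of Theorem 5.2

We use two good events. The first makes every pass valid, and the second makes the bonuses small. Assume $A\ge2$, since otherwise the regret is zero. The hypotheses give $|\mathcal G|\ge2b+1$, $|\mathcal G|\ge2m/3$ and $L\ge1$.

Let $N_j^k(z)$ count the visits of good agent $j$ to $z$ before episode $k$. Let $n_j^k(z)$ and $\Gamma_k(z)$ be its report and the bonus at the synchronization in force during episode $k$. Put
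$$d_k(z)=d^{\hat\pi^k}(z),\qquad D_k(z)=\sum_{i\le k}d_i(z).$$

**Lemma B.1 (Valid bonuses).** *With probability at least $1-\delta$, every pass of Algorithm 3 is valid.*

**Lemma B.2 (Counts follow occupancies).** *With probability at least $1-2\delta$, for all $z$, $k$ and $j\in\mathcal G$,*
$$D_k(z)\ge6L\quad\Longrightarrow\quad D_k(z)/8\le n_j^k(z)\le3D_k(z).$$

*Proof of Theorem 5.2.* Work on both events, and suppose $D:=D_k(z)\ge6L$. There are at least $2b+1$ good agents and only $b$ bad ones, so the threshold $c$ at $z$ lies between the smallest and largest good count. Hence $0<c\le3D$ and $W\ge|\mathcal G|D/8\ge mD/12$. Also $\lambda\le H\sqrt{8SL}$, because $2m\le\Lambda$. By (1),
$$\Gamma_k(z)\le\frac{\beta}{\sqrt{D_k(z)}}+6\epsilon,\qquad\text{where }\beta=500\,(1+\alpha\sqrt m)H\sqrt{SL/m}.$$

For fixed $z$, the episodes with $D_k(z)<6L$ have total occupancy less than $6L$. In the other episodes we use $d_k/\sqrt{D_k}\le2(\sqrt{D_k}-\sqrt{D_{k-1}})$. Lemma D.2 now gives
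$$\begin{aligned}\mathrm{Regret}(K)&\le m\sum_z\sum_kd_k(z)\min\{H,2\Gamma_k(z)\}\\&\le m\sum_z\Big(6HL+4\beta\sqrt{D_K(z)}+12\epsilon D_K(z)\Big).\end{aligned}$$
There are $SAH$ triples and $\sum_zD_K(z)=HK$. By Cauchy–Schwarz, $\sum_z\sqrt{D_K(z)}\le H\sqrt{SAK}$. The regret is therefore at most
$$6mSAH^2L+4m\beta H\sqrt{SAK}+\frac{12}{SA}.$$
Since $12/(SA)\le6\le3mSAH^2L$, this proves the theorem. ∎

### B.1 Proof of Lemma B.1

Fix $z=(h,s,a)$, a function $f\in[0,H-h]^S$ and $k,\ell\in[K]$. Let $J$ be either $\mathcal G$ or a single good agent. Consider the transitions from $z$ made by agents of $J$ before episode $k$, and keep only the first $\ell$ of each agent. Let $\nu(J,\ell)$ be the number kept, and let $M(J,\ell)$ be the sum of their noises $\xi=r+f(s')-(\mathbb Bf)(z)$.

We claim that with probability at least $1-\delta$, for all these choices,
$$|M(J,\ell)|\le\frac{\lambda_0}2\sqrt{\nu(J,\ell)},\qquad\text{where }\lambda_0=\sigma_h\sqrt{2\log(2/\delta')}.\tag{4}$$

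For given data, the left side is convex in $f$ and the right side does not involve $f$. It thus suffices to treat the $2^S$ vertices of the cube.

Fix a vertex, and reveal the good transitions in order of episode, agent and step. Whether a transition is kept is known before its outcome is drawn. Given the past, its noise is centered and lies in an interval of length $\sigma_h$. By (5), Lemma D.1 applies to the variables equal to $\theta\xi-\theta^2\sigma_h^2/8$ for kept transitions and $0$ for the others.

For $v\in[mK]$, take $\theta=\pm2\lambda_0/(\sigma_h^2\sqrt v)$. This gives
$$\mathbb P\Big(\nu=v,\ |M|>\frac{\lambda_0}2\sqrt v\Big)\le2e^{-\lambda_0^2/(2\sigma_h^2)}=\delta'.$$
The case $\nu=0$ is trivial. As $A\ge2$, the number of tuples $(z,f,k,\ell,J,v)$ is at most
$$SAH\cdot2^S\cdot K^2\cdot(m+1)\cdot mK\le2^{S-1}\Lambda^3\le\Lambda^{3S}.$$
A union bound proves (4).

Now consider a synchronization before episode $k$ and a triple $z$ with $c>0$. Take $f=\hat V_{h+1}$ and $\mu=(\mathbb Bf)(z)$. Note that $c\le\max_{j\in\mathcal G}n_j\le K$. With $\ell=K$, (4) gives $\sqrt{n_j}|x_j-\mu|\le\lambda/2$ for every good $j$.

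By (2), the cap $\ell=c$ keeps every transition of the core. Hence
$$|X_T|=\Big|M(\mathcal G,c)-\sum_{j\in F}M(\{j\},c)\Big|\le\frac{\lambda_0}2\sqrt W+b\lambda\sqrt c .$$
Although $F$, $T$ and $c$ are random here, this inequality holds pathwise on the event (4). Apply Lemma A.1 with $\eta=1/2$ and $Z=\lambda_0\sqrt W/2$. Since $W-bc\ge W/2$, it gives $|\hat x(z)-\mu|\le\mathrm{Err}+2\epsilon\le\Gamma(z)$. ∎

### B.2 Proof of Lemma B.2

**Current counts.** Given the past, a good agent visits $z$ in episode $i$ with probability $d_i(z)$. The indicator of this visit has conditional moment generating function at most $\exp((e^\theta-1)d_i(z))$. By Lemma D.1,
$$\mathbb P\big(\theta N_j^k(z)-(e^\theta-1)D_{k-1}(z)\ge L\big)\le\delta/\Lambda .$$
Take $\theta=\pm1$ and a union bound. With probability at least $1-2\delta$, for all $z$, $k$ and good $j$,
$$\tfrac12D_{k-1}(z)-L\le N_j^k(z)\le2D_{k-1}(z)+L .$$
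If $D_k(z)\ge6L$, then $d_k(z)\le1\le L$ yields $D_k(z)/4\le N_j^k(z)\le3D_k(z)$.

**Reported counts.** It remains to show that $n_j^k\le N_j^k\le2n_j^k$. This follows from the request rule, provided that no good request is ignored. We check this for $K\ge2$, the case $K=1$ being trivial.

Consider a good agent's requests up to and including its first ignored one, if there is one. Between two of these that are triggered by the same triple, the count of that triple at least doubles. So a triple visited $N\ge1$ times in total triggers at most $\log_2(2N)$ of them.

For fixed $h$, suppose the agent visits $p\le SA$ distinct triples. Their counts sum to $K$, so by concavity they trigger at most
$$p\log_2(2K/p)\le\max(p,2)\log_2K\le SA\log_2K$$
requests. The total over $h$ is within the server's quota, so no request is ignored. ∎

## C Proof of Theorem 6.3

Fix $z=(h,s,a)$. Condition on the bad data, on all good state–action pairs, and on the good outcomes at steps after $h$. This fixes $\hat V_{h+1}$ and all batch sizes. The good values $r+\hat V_{h+1}(s')$ at $z$ remain i.i.d. in $[0,\sigma_h]$, with mean $(\mathbb B\hat V_{h+1})(z)$. By (5), Theorem 3.2 applies with parameters $\sigma_h$ and $\delta'$. A union bound over $z$ shows that the pass is valid with probability at least $1-\delta$.

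Let $z\in\mathcal C$. There are only $b$ bad batches, so $0<c_2(z)\le c\le c_1(z)$, and hence $W\ge W_2(z)$. By Definition 6.2,
$$\frac{\sqrt c}{W}\le\sqrt{\frac{\kappa_{\rm even}}{|\mathcal G|N(z)}}\le\sqrt{\frac{\kappa\,\kappa_{\rm even}}{|\mathcal G|K_{\mathcal G}\,d^{\tilde\pi}(z)}} .$$
Insert this in (1), using $|\mathcal G|\ge2m/3$ and $\lambda\le H\sqrt{2\log(2SAHm^2/\delta)}$:
$$2d^{\tilde\pi}(z)\Gamma(z)\le30\,(1+\alpha\sqrt m)H\sqrt{\frac{\kappa\,\kappa_{\rm even}}{K_{\mathcal G}}\log\frac{2SAHm^2}\delta}\ \sqrt{d^{\tilde\pi}(z)} .$$

By Lemma D.2, the suboptimality is at most $Hp^{\mathcal G,0}+\sum_{z\in\mathcal C}2d^{\tilde\pi}(z)\Gamma(z)$. Since $\tilde\pi$ is deterministic, $|\mathcal C|\le SH$. Cauchy–Schwarz gives $\sum_{z\in\mathcal C}\sqrt{d^{\tilde\pi}(z)}\le H\sqrt S$, which completes the proof. ∎

## D Useful Inequalities

Hoeffding's lemma [4] states that a centered variable $\xi$ with values in an interval of length $\sigma$ satisfies
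$$\mathbb Ee^{\theta\xi}\le e^{\theta^2\sigma^2/8}\qquad(\theta\in\mathbb R).\tag{5}$$
The sub-Gaussian Chernoff bound states that independent variables $\xi_1,\dots,\xi_n$ with $\mathbb Ee^{\theta\xi_i}\le e^{\theta^2\sigma^2/2}$ for all $\theta$ satisfy
$$\mathbb P\big(|\xi_1+\dots+\xi_n|>x\sqrt n\big)\le2e^{-x^2/(2\sigma^2)}\qquad(x\ge0).\tag{6}$$

**Lemma D.1.** *If $Y_1,\dots,Y_n$ are adapted to a filtration $(\mathcal F_i)$ and $\mathbb E[e^{Y_i}\mid\mathcal F_{i-1}]\le1$ for all $i$, then $\mathbb P(\sum_iY_i\ge x)\le e^{-x}$.*

*Proof.* The tower property gives $\mathbb Ee^{\sum_iY_i}\le1$. Apply Markov's inequality. ∎

**Lemma D.2.** *For a valid pass of Algorithm 2 and any policy $\pi$,*
$$V_1^\pi(s_1)-V_1^{\hat\pi}(s_1)\le\sum_zd(z)\min\{H,2\Gamma(z)\},$$
*where $d=d^{\hat\pi}$ for the sign $+$ and $d=d^\pi$ for the sign $-$.*

*Proof.* Put $g(z)=\hat Q(z)-(\mathbb B\hat V_{h+1})(z)$. Telescoping along a trajectory of $\pi$ gives
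$$\hat V_1(s_1)-V_1^\pi(s_1)=\sum_{z=(h,s,a)}d^\pi(z)\big(\hat V_h(s)-(\mathbb B\hat V_{h+1})(z)\big)\ge\sum_zd^\pi(z)g(z),$$
with equality when $\pi=\hat\pi$. Subtracting,
$$V_1^\pi(s_1)-V_1^{\hat\pi}(s_1)\le\sum_z\big(d^{\hat\pi}(z)-d^\pi(z)\big)g(z).$$
Since the pass is valid and $(\mathbb B\hat V_{h+1})(z)\in[0,\sigma_h]$, we have $0\le\pm g(z)\le\min\{H,2\Gamma(z)\}$, with the sign of the pass. Dropping the nonpositive terms proves the lemma. ∎
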